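# Constant-Factor Transitivity of Linear Mode Connectivity Holds Up to Width exp(Θ(√l))

Claude

*Autonomous unpublished manuscript*

## Abstract

Model fusion in federated learning (FL) works when the local models lie in a common low-loss region. Li et al. (FedGuCci) proposed to reach such a region by connecting every local model linearly to one anchor. For two-layer ReLU networks drawn uniformly around the anchor, they bounded the resulting barrier by a quantity that grows like $\sqrt h\log h$ in the width $h$. The loss level $\epsilon$ on the anchor paths enters that bound only through the volume of a sublevel set.

In the same random model, we prove that the barrier is $O(\epsilon)$ for two-sided losses, such as the absolute, squared, Huber and label-smoothed logistic losses. This holds for all $h\le\exp(c\sqrt l)$, where $l$ is the input dimension. The constant is independent of the anchor, the perturbation size, the number of clients and their label heterogeneity. The width range is optimal up to the constant in the exponent: any prescribed factor $M$ fails once $h\ge\exp(C_M\sqrt l)$. For general convex Lipschitz losses, we remove the logarithms in the width and in the number of clients, and show that the remaining $\sqrt h$ is necessary.

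## 1 Introduction

Federated learning builds a global model by averaging the weights of locally trained models [14]. The loss is not convex, so the average can be much worse than its constituents. Linear mode connectivity (LMC) measures this effect by the loss barrier between two models [8].

Li et al. [12] proposed that LMC is *transitive*: models that are each connected to an anchor should be connected to one another. They consider networks of width $h$ and inputs in a ball of radius $b$ in $\mathbb R^l$. If the loss stays below $\epsilon$ on both anchor paths, their Theorem 3.5 gives

$$
B_{loss}(\mathbf w_1,\mathbf w_2)\le\frac{\sqrt{2h}\,b}{2(1-\delta)^{2/(hl+h)}}\,d_\epsilon(d_\epsilon+d_{\rm anc})\log(12h/\delta) \tag{1}
$$

with probability $1-\delta$. Here $d_{\rm anc}$ bounds the norm of the anchor's output weights, and $d_\epsilon$ is the side of a cube with the same volume as the $\epsilon$-sublevel set. Their Theorem 3.8 extends (1) to $K$ heterogeneous clients.

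The proof of (1) uses the anchor paths only to bound the distance between the models. It leaves open whether the barrier is comparable to $\epsilon$. We settle this by using the loss at every point of the paths. Our contributions are the following.

- For two-sided losses and $h\le e^{c\sqrt l}$, the pairwise and group barriers are $O(\epsilon)$. The loss on the whole convex hull of $K$ models is $O(\epsilon\log K)$.
- The threshold $\log h\asymp\sqrt l$ is sharp, already for two models and the absolute loss.
- For the full class of convex Lipschitz losses in [12], we remove $\log h$ and $\log K$ from the bounds. In that class the barrier can be of order $\sqrt h\,b\,d\,d_{\rm anc}$, where $d$ is the perturbation size, even when the anchor paths have zero loss.

Section 2 gives the setting and the related works. Section 3 states the transitivity theorems, Section 4 their limits, and Section 5 concludes. All proofs are in the appendix.

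## 2 Preliminaries and Related Works

### 2.1 Preliminary of Federated Learning

We use the model of [12]. A network $\mathbf w=(\mathbf U,\mathbf v)\in\mathbb R^{h\times l}\times\mathbb R^h$ computes $f_{\mathbf w}(x)=\mathbf v^\top\sigma(\mathbf Ux)$, where $\sigma$ is the ReLU. The input $x$ is uniform on the ball of radius $b$.

Client $i\in[K]$ has its own conditional law of labels and the loss $\mathcal L_i(\mathbf w)=\mathbb E_i L(f_{\mathbf w}(x),y)$. The global loss $\mathcal L$ is any convex combination of the $\mathcal L_i$.

The anchor $\mathbf w^*=(\mathbf U^*,\mathbf v^*)$ is deterministic and arbitrary. The local models are $\mathbf w_i=\mathbf w^*+\xi_i$, where all entries of all $\xi_i$ are independent and uniform on $[-d/2,d/2]$. The fused models are

$$
\mathbf w_\mu=\mathbf w^*+\sum_i\mu_i\xi_i,\qquad \mu\in\Delta=\Big\{\mu\in[0,1]^K:\sum_i\mu_i\le1\Big\}.
$$

They fill the convex hull of the anchor and the local models.

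We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Preliminary of Linear Mode Connectivity

**Definition 2.1 (Loss barrier).**

$$
B_{loss}(\mathbf w_1,\mathbf w_2)=\sup_{\alpha\in[0,1]}\big\{\mathcal L(\alpha\mathbf w_1+(1-\alpha)\mathbf w_2)-\alpha\mathcal L(\mathbf w_1)-(1-\alpha)\mathcal L(\mathbf w_2)\big\}.
$$

**Definition 2.2 (Anchor connectivity).** The local models are *$\epsilon$-connected to the anchor* if, for every $i$,

$$
\mathbb P\Big(\sup_{t\in[0,1]}\mathcal L_i(\mathbf w^*+t\xi_i)<\epsilon\Big)\ge\frac12 .
$$

This is the premise of [12], with probability $1/2$ in place of $1-\delta$.

### 2.3 Most Related Works

**LMC and anchors.** The closest results are Theorems 3.5 and 3.8 of [12], and we know of no later improvement of them. Entezari et al. [6] and Ferbach et al. [7] bound barriers after permuting neurons. Star-shaped low-loss sets are studied in [1, 13, 15], where the main question is whether a common center exists. We ask what a given center implies for the paths between the other models. Bürgin et al. [3] obtain LMC without alignment when a shared fixed part of each neuron dominates its trained part. We assume no relation between the anchor and the perturbation size.

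**Comparison with Gaussian perturbations.** Jang et al. [10] model fine-tuned weights as Gaussian around a center. For Gaussian $\xi_i$, the sum $\sum_i\mu_i\xi_i$ has the law of $|\mu|\xi_1$. Each fused model is then distributed as a point of an anchor path, at every width. This identity fails for uniform weights, and Theorem 4.1 shows that transitivity can fail too. Replacing each preactivation by a Gaussian leaves an error polynomial in $1/l$, which can add up over the neurons. We need an exponentially small error.

**Tools.** We use the contraction principle [11], the Carbery–Wright inequality [4], and Maurey's sampling argument as in [2]. The identities for symmetric polynomials in Lemma A.3 are classical. Controlling ratios by a deletion recursion in the complex plane is an idea going back to Heilmann and Lieb [9]. Here the complex variable is the degree of the polynomial.

## 3 Towards Constant-Factor Transitivity

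### 3.1 Transitivity of Linear Mode Connectivity

We examine a quantitative form of the hypothesis of [12].

**Hypothesis 3.1 (Constant-factor transitivity, informal).** Two models that are $\epsilon$-connected to one anchor have a barrier of at most a constant times $\epsilon$.

Proposition 4.2 shows that this can fail when errors of one sign are free. We therefore assume that the loss penalizes both signs.

**Assumption 3.2 (Two-sided loss).** There are $\kappa\ge1$, a real target $y^\circ$ determined by $y$, and a nonzero convex function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $s\mapsto\Psi(\sqrt s)$ concave, such that

$$
\Psi(|z-y^\circ|)\le L(z,y)\le\kappa\,\Psi(|z-y^\circ|).
$$

The absolute, squared and Huber losses satisfy this with $\kappa=1$. The logistic loss with soft labels in $[\eta,1-\eta]$ satisfies it with the Huber $\Psi$ and $\kappa=\kappa(\eta)$, after scaling $\Psi$ and subtracting the label entropy. That subtraction changes no barrier. We do not assume that $\mathcal L$ is smooth.

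The main step involves no loss function. Call a norm on complex square-integrable functions of $x$ *admissible* if

- $\|g\|_{L^1}\le\|g\|\le\|g\|_{L^2}$, and
- $|g|\le|g'|$ pointwise implies $\|g\|\le\|g'\|$.

**Lemma 3.3 (Transitivity in function space).** *Let $\|\cdot\|$ be admissible, and suppose that*

$$
\mathbb P\big(\|f_{\mathbf w^*+t\xi_1}-f_{\mathbf w^*}\|\le r\big)\ge\tfrac12\qquad\text{for each }t\in[0,1].
$$

*Let $\mathcal V\subset\Delta$ consist of $J$ vectors of Euclidean length at most $\omega$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_{\mu\in\operatorname{conv}\mathcal V}\|f_{\mathbf w_\mu}-f_{\mathbf w^*}\|\le Cr\Big(1+\omega\sqrt{\log(2J/\delta)}+\sqrt h\,e^{-c\sqrt l}\Big).
$$

**Remark 3.4.** The lemma also applies to two models with a common 1-Lipschitz loss, convex or not. Let $r_\epsilon$ be the supremum of $\|f_{\mathbf w}-f_{\mathbf w^*}\|_{L^1}$ over the points of the sampling cube with $\mathcal L(\mathbf w)<\epsilon$. If the models are $\epsilon$-connected to the anchor and $h\le e^{c\sqrt l}$, then $B_{loss}\le Cr_\epsilon\sqrt{\log(2/\delta)}$ with probability $1-\delta$. So the radius of the low-loss set in function space replaces the whole product $\sqrt h\,b\,d_\epsilon(d_\epsilon+d_{\rm anc})\log h$ in (1).

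**Theorem 3.5.** *Under Assumption 3.2, let $\mathbf w_1,\mathbf w_2$ be $\epsilon$-connected to the anchor. With probability at least $1-\delta$,*

$$
B_{loss}(\mathbf w_1,\mathbf w_2)\le\sup_{\alpha\in[0,1]}\mathcal L(\alpha\mathbf w_1+(1-\alpha)\mathbf w_2)\le C\kappa\,\epsilon\Big(\log\frac2\delta+he^{-c\sqrt l}\Big).
$$

*In particular, the barrier is at most $C\kappa\epsilon\log(2/\delta)$ whenever $h\le e^{c\sqrt l}$.*

The gain over (1) can be a factor $\sqrt h\log h$, even if $d_\epsilon$ is replaced by $d$. For example, take the absolute loss, labels $f_{\mathbf w^*}(x)$, and an anchor whose neurons come in identical pairs with large opposite output weights. For fixed $\delta$, Lemma A.1 gives anchor connectivity with $\epsilon=O(bd|\mathbf v^*|)$. The right side of (1) is then at least of order $\epsilon\sqrt h\log h$.

### 3.2 Transitivity of Group Connectivity

**Definition 3.6 (Group barrier [12]).** With $\bar{\mathbf w}=\frac1K\sum_i\mathbf w_i$,

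$$
B_{loss}(\{\mathbf w_i\}_{i=1}^K)=\mathcal L(\bar{\mathbf w})-\frac1K\sum_i\mathcal L(\mathbf w_i).
$$

**Theorem 3.7.** *Under Assumption 3.2, let $\mathbf w_1,\dots,\mathbf w_K$ be $\epsilon$-connected to the anchor. Each of the following holds with probability at least $1-\delta$:*

$$
B_{loss}(\{\mathbf w_i\}_{i=1}^K)\le\mathcal L(\bar{\mathbf w})\le C\kappa\,\epsilon\Big(1+\frac{\log(2/\delta)}K+he^{-c\sqrt l}\Big),
$$

$$
\sup_{\mu\in\Delta}\max_i\mathcal L_i(\mathbf w_\mu)\le C\kappa\,\epsilon\Big(\log\frac{2K}\delta+he^{-c\sqrt l}\Big).
$$

The group bound of [12] increases with $K$ and contains a heterogeneity term. The first bound above decreases with $K$. It needs no heterogeneity term, because anchor connectivity already forces the anchor to fit every client. The second bound also covers fusion weights chosen after the local models are seen.

## 4 The Limits of Transitivity

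### 4.1 The Width Threshold

**Theorem 4.1.** *For every $M\ge1$ and $\delta\in(0,1)$ there are $C_M$ and $l_0=l_0(M,\delta)$ with the following property. Let $l\ge l_0$ and $h\ge e^{C_M\sqrt l}$. Then there are an anchor and an $\epsilon>0$ such that, for the absolute loss and labels $y=f_{\mathbf w^*}(x)$, with probability at least $1-\delta$,*

$$
\max_{i=1,2}\sup_{t\in[0,1]}\mathcal L(\mathbf w^*+t\xi_i)<\epsilon\qquad\text{and}\qquad\mathcal L\Big(\frac{\mathbf w_1+\mathbf w_2}2\Big)\ge(M+1)\epsilon .
$$

*On this event, both the pairwise and the group barrier are at least $M\epsilon$.*

Fix $\delta<1/2$ and a sufficiently large factor $M$. By Theorems 3.5 and 4.1, the largest width at which Hypothesis 3.1 holds for the absolute loss, with factor $M$ and for all anchors, is $\exp(\Theta(\sqrt l))$.

### 4.2 General Convex Lipschitz Losses

**Proposition 4.2.**

*(a) Let $L(\cdot,y)$ be convex and 1-Lipschitz. For all $h,l,K$, each of the pairwise and group barriers is, with probability at least $1-\delta$, at most*

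$$
C\sqrt h\,b\,d\Big(|\mathbf v^*|+d\sqrt{\log(2/\delta)}\Big).
$$

*(b) Let $l=1$ and $L(z,y)=\max(-z,0)$. There are anchors for which the loss vanishes on both anchor paths with probability tending to $1$ as $h\to\infty$, while*

$$
B_{loss}(\mathbf w_1,\mathbf w_2)\ge c\sqrt h\,b\,d\,(|\mathbf v^*|+d)
$$

*with probability at least $1/33$ for large $h$.*

Lemma 3.3 of [12] gives $d\le d_\epsilon(1-\delta)^{-1/(hl+h)}$. So, up to an absolute constant, (a) gives (1) without the factor $\log h$, and its group version contains no $\log K$. Part (b) shows that convexity and Lipschitz continuity cannot replace Assumption 3.2.

## 5 Conclusion

For two-sided losses in the uniform anchor model, connectivity to the anchor passes to the fused models with a constant loss factor. This holds up to width $\exp(\Theta(\sqrt l))$ and no further. We have not optimized the constants, and the constant $c$ from our proof is small, so the threshold is an asymptotic statement. Like the theorems of [12], our results concern random two-layer local models. Deeper networks and trained local models remain open.

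# Appendix

Appendix A proves the results of Section 3, and Appendix B those of Section 4.

Rescaling all weights and inputs multiplies every $f_{\mathbf w}$ by one constant. In statements about outputs we therefore take $d=2$ and $b=1$. We write $x=|x|\theta$, so that $\theta$ is uniform on the sphere and independent of $|x|$.

Lévy's inequality says that a 1-Lipschitz function on the sphere exceeds its mean by $t$ with probability at most $Ce^{-clt^2}$. Since $\mathbb E\|\theta\|_4^4=3/(l+2)$, it gives

$$
\mathbb P\big(\|\theta\|_4>2l^{-1/4}\big)\le Ce^{-c\sqrt l}. \tag{2}
$$

## A Proof of Transitivity

Write $\sum_i\mu_i\xi_i=(A_\mu,a_\mu)$ for the perturbations of the two layers. Put

$$
z_j=(\mathbf U^*x)_j,\qquad Z_{\mu j}=(A_\mu x)_j,\qquad g_j(s)=\sigma(z_j+s)-\sigma(z_j).
$$

Then $f_{\mathbf w_\mu}-f_{\mathbf w^*}=m_\mu+N_1+N_2+N_3$, where

$$
m_\mu=\sum_jv_j^*\,\mathbb Eg_j(Z_{\mu j}),\qquad N_1=\sum_ja_{\mu j}\sigma(z_j),
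$$

$$
N_2=\sum_ja_{\mu j}g_j(Z_{\mu j}),\qquad N_3=\sum_jv_j^*g_j(Z_{\mu j})-m_\mu .
$$

The expectation is over the weights, and $|m_\mu|\le\|\mathbf v^*\|_1$ pointwise. We write $m_{(t)}$ for $m_{(t,0,\dots,0)}$ and set

$$
\Sigma=|\mathbf v^*|+\sqrt h+\|\mathbf U^*\|_F/\sqrt l .
$$

### A.1 The fluctuations

**Lemma A.1.** *For $\mathcal V$ as in Lemma 3.3, with probability at least $1-\delta$,*

$$
\sup_{\mu\in\operatorname{conv}\mathcal V}\|N_1+N_2+N_3\|_{L^2}\le C\omega\Sigma\sqrt{\log(2J/\delta)}.
$$

*Proof.* Fix $x$ and $q\ge2$, and let $\|\cdot\|_{(q)}$ be the $L^q$ norm over the random weights. All suprema are over $\operatorname{conv}\mathcal V$.

By Hoeffding's inequality, a linear form in the perturbations with coefficient vector $u$ has $\|\cdot\|_{(q)}\le C\sqrt q\,|u|$. The absolute value of a linear function of $\mu$ is maximized on $\mathcal V$. Hence

$$
\big\|\sup|N_1|\big\|_{(q)}\le C\sqrt q\,J^{1/q}\omega|\mathbf U^*x|.
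$$

Let $\varepsilon_j$ be independent signs. The contraction principle [11, Theorem 4.12] states that, for 1-Lipschitz maps $\varphi_j$ vanishing at $0$ and a bounded set $T\subset\mathbb R^h$,

$$
\Big\|\sup_{t\in T}\Big|\sum_j\varepsilon_j\varphi_j(t_j)\Big|\Big\|_{(q)}\le2\Big\|\sup_{t\in T}\Big|\sum_j\varepsilon_jt_j\Big|\Big\|_{(q)}.
$$

For fixed $u\in\mathbb R^h$, apply it conditionally on the weights with $\varphi_j(t)=u_jg_j(t/u_j)$, omitting indices with $u_j=0$. This gives

$$
\Big\|\sup\Big|\sum_j\varepsilon_ju_jg_j(Z_{\mu j})\Big|\Big\|_{(q)}\le C\sqrt q\,J^{1/q}\omega|u|. \tag{3}
$$

By symmetrization, (3) with $u=\mathbf v^*$ bounds $\|\sup|N_3|\|_{(q)}$ up to a factor 2.

For $N_2$ we have

$$
\sup|N_2|\le\max_{\nu\in\mathcal V}\sup_\mu\Big|\sum_ja_{\nu j}g_j(Z_{\mu j})\Big|.
$$

For fixed $\nu$, the $a_{\nu j}$ are independent, symmetric, bounded by 1, and independent of the first layer. We may therefore insert signs and apply (3) conditionally with $u=a_\nu$. This gives

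$$
\big\|\sup|N_2|\big\|_{(q)}\le C\sqrt q\,J^{2/q}\omega\sqrt h. \tag{4}
$$

Finally, $\mathbb E_x|\mathbf U^*x|^2\le\|\mathbf U^*\|_F^2/l$. By Minkowski's inequality, the supremum in the lemma has $\|\cdot\|_{(q)}\le C\sqrt q\,J^{2/q}\omega\Sigma$. Take $q=2+\log(J/\delta)$ and use Markov's inequality. ∎

**Lemma A.2.** *Under the hypothesis of Lemma 3.3, $\Sigma\le Cr$.*

*Proof.* Let $g=f_{\mathbf w_1}-f_{\mathbf w^*}$. Since $\sigma(z)-\sigma(-z)=z$,

$$
g(x)-g(-x)=Y\cdot x,\qquad Y=\mathbf U_1^\top\mathbf v_1-\mathbf U^{*\top}\mathbf v^* .
$$

Hence $\|g\|\ge\|g\|_{L^1}\ge c|Y|/\sqrt l$. Expanding the square gives

$$
\mathbb E|Y|^2=\tfrac13l|\mathbf v^*|^2+\tfrac13\|\mathbf U^*\|_F^2+\tfrac19hl\ge cl\Sigma^2 .
$$

The Carbery–Wright inequality [4] states that a nonzero polynomial $p$ of degree at most $k$, under the uniform law on a convex body, satisfies $\mathbb P(|p|\le\eta\,\mathbb E|p|)\le Ck\eta^{1/k}$. Applied to $p=|Y|^2$ with $k=4$, it gives $\|g\|\ge c\Sigma$ with probability at least $3/4$. This event meets the event $\|g\|\le r$. ∎

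### A.2 The mean

The mean $m_\mu$ can be of order $\sqrt h\,\Sigma$, so it must be compared with the means $m_{(t)}$ on the anchor path. We will approximate $m_{(t)}$ by a polynomial in $t^2$, and obtain $m_\mu$ by multiplying each coefficient by an explicit factor. The next two lemmas control this operation.

For a probability vector $p$ on a countable set, let $e_k(p)$ be its $k$-th elementary symmetric function. Then $e_0=1$ and $e_k\le1/k!$, and we set $e_{-1}=0$. Let $p\otimes\lambda$ denote the vector of all products $p_\iota\lambda_i$.

**Lemma A.3.** *Let $n\ge1$ be an integer and $\eta=1/(100n)$. Let $p$ be a probability vector with infinitely many positive entries and $|p|\le\eta$. Let $\lambda$ be a probability vector on $[K]$. There is a function $G$, continuous on*

$$
\Omega=\{s\in\mathbb C:\operatorname{Re}s\ge-5n,\ |s|\le10n^2\}
$$

*and holomorphic inside, such that*

$$
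e^{G(k)}=\frac{e_k(p\otimes\lambda)}{e_k(p)}\quad(k=0,\dots,n),\qquad|G(s)|\le9(1-\lambda_1)\eta^2|s|\,|s-1|.
$$

*Proof.* For $\tau\in[0,1]$, let $q=p\otimes\big((1-\tau)(1,0,\dots,0)+\tau\lambda\big)$. It is a probability vector with $|q|\le\eta$.

For each set $S$ of at most $n$ indices, define $\rho_S$ on the translate $\Omega-|S|$ as follows. If $|S|=n$, put $\rho_S(s)=s$. Otherwise put

$$
\rho_S(s)=\frac s{H_S(s)},\qquad H_S(s)=\sum_{\iota\notin S}\frac{q_\iota}{1+q_\iota\rho_{S\cup\{\iota\}}(s-1)} .
$$

*Bounds.* We show by downward induction on $|S|$ that $\rho_S$ is well defined and $|\rho_S(s)-s|\le|s|/2$.

The point $s'=s-1$ satisfies $\operatorname{Re}s'\ge-6n$ and $|s'|\le11n^2$. Thus $\operatorname{Re}(q_\iota s')\ge-1/2$, which implies $|1+q_\iota s'|\ge\max(1/2,q_\iota|s'|)$. By the induction hypothesis,

$$
|1+q_\iota\rho_{S\cup\{\iota\}}(s')|\ge|1+q_\iota s'|-\tfrac12q_\iota|s'|\ge\tfrac14 .
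$$

Therefore

$$
\Big|\frac1{1+q_\iota\rho_{S\cup\{\iota\}}(s')}-1\Big|\le6q_\iota|s'|. \tag{5}
$$

It follows that $|H_S-1|\le n\eta+66n^2\eta^2\le1/3$, which closes the induction. The series converge uniformly, so each $\rho_S$ is continuous in $(s,\tau)$ and holomorphic in $s$ in the interior.

*Values at integers.* Let $e_k^S>0$ be $e_k$ of the vector $q$ with the entries in $S$ deleted. We claim that

$$
\rho_S(k)=e_{k-1}^S/e_k^S\qquad\text{for }0\le k\le n-|S|.
$$

Both sides vanish at $k=0$. Suppose the claim holds for $k-1$. Then the identity $e_{k-1}^S=e_{k-1}^{S\cup\{\iota\}}+q_\iota e_{k-2}^{S\cup\{\iota\}}$ gives

$$
1+q_\iota\rho_{S\cup\{\iota\}}(k-1)=e_{k-1}^S\big/e_{k-1}^{S\cup\{\iota\}}. \tag{6}
$$

Since $\sum_{\iota\notin S}q_\iota e_{k-1}^{S\cup\{\iota\}}=ke_k^S$, we get $H_S(k)=ke_k^S/e_{k-1}^S$. This proves the claim.

*Integration.* Write $\dot q=dq/d\tau$ and define

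$$
G(s)=\int_0^1\rho_\emptyset(s)\sum_\iota\frac{\dot q_\iota}{1+q_\iota\rho_{\{\iota\}}(s-1)}\,d\tau .
$$

We have $G(0)=0$. At $s=k\in\{1,\dots,n\}$, equation (6) shows that the integrand equals

$$
\sum_\iota\dot q_\iota\,e_{k-1}^{\{\iota\}}\big/e_k(q)=\frac d{d\tau}\log e_k(q).
$$

This gives the stated values. Since $\sum_\iota\dot q_\iota=0$, inequality (5) bounds the integrand by $9|s||s-1|\sum_\iota|\dot q_\iota|q_\iota$. The last sum is at most $(1-\lambda_1)|p|^2$. ∎

**Lemma A.4.** *Let $0<\beta\le1$ and $D=\min(n/\sqrt\beta,\,n^2)$. Let $P(R)=\sum_{k=0}^nc_kR^k$ have coefficients in a complex normed space, with $\|P(R)\|\le1$ on $[1/2,1+\beta]$. On the boundary of $\Omega'=\{\operatorname{Re}s\ge-5n,\ |s|\le10D\}$,*

$$
\Big\|\sum_{k=0}^n\frac{c_k}{s-k}\Big\|\le\frac1n .
$$

*Proof.* By the Hahn–Banach theorem, we may take $P$ to be scalar. We use two classical facts about a polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]$ (see [5]).

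- (Markov) Its derivative is bounded by $n^2$ on $[-1,1]$.
- (Bernstein) It is bounded by $(y+\sqrt{1+y^2})^n\le e^{ny}$ inside the ellipse with foci $\pm1$ and semi-minor axis $y$.

This ellipse contains the disc with center $z_0\in(-1,1)$ and radius $y\sqrt{1-z_0^2}$. After rescaling, a bound of 1 on $[A,B]$ therefore implies

$$
|P(z)|\le\exp\Big(\frac{n|z-z_0|}{\sqrt{(z_0-A)(B-z_0)}}\Big),\qquad z\in\mathbb C,\ z_0\in(A,B). \tag{7}
$$

*The vertical side.* Taking $[A,B]=[1/2,1]$ and $z_0=3/4$ gives $|P|\le e^{3n}$ on $[0,1/2]$. For $\operatorname{Re}s=-5n$,

$$
\Big|\sum_k\frac{c_k}{s-k}\Big|=\Big|\int_0^1R^{-s-1}P(R)\,dR\Big|\le\frac{1+2^{-5n}e^{3n}}{5n}\le\frac1n .
$$

*The arc.* Take $[A,B]=[1/2,1+\beta]$ and $z_0=1$ in (7). For $j\ge1$, Cauchy's estimate with radius $j\sqrt{\beta/2}/n$ gives $|P^{(j)}(1)|\le(4n/\sqrt\beta)^j$. Iterating Markov's bound on $[1/2,1]$ gives $|P^{(j)}(1)|\le(4n^2)^j$. Hence $|P^{(j)}(1)|\le(4D)^j$.

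Now use the telescoping identity

$$
\frac1{s-k}=\sum_{j=0}^k\frac{k(k-1)\cdots(k-j+1)}{s(s-1)\cdots(s-j)} .
$$

Since $D\ge n$, for $|s|=10D$ it yields

$$
\Big|\sum_k\frac{c_k}{s-k}\Big|=\Big|\sum_{j=0}^n\frac{P^{(j)}(1)}{s(s-1)\cdots(s-j)}\Big|\le\frac1{9D}\sum_{j\ge0}\Big(\frac49\Big)^j\le\frac1n .\qquad∎
$$

**Lemma A.5.** *For every admissible norm and every $\mu\in\Delta$,*

$$
\|m_\mu\|\le11\sup_{t\in[0,1]}\|m_{(t)}\|+C\|\mathbf v^*\|_1e^{-c\sqrt l}.
$$

*Proof.* Let $n=\lfloor\sqrt l/300\rfloor$. The claim is trivial if $n=0$ or $|\mu|\in\{0,1\}$. Otherwise relabel so that $\mu_1$ is largest, and set

$$
\beta=1-|\mu|^2,\qquad\lambda_i=\mu_i^2/|\mu|^2 .
$$

Since $|\mu|^2\le\mu_1$, we have $\sum_{i>1}\mu_i^2\le(1-\mu_1)^2\le\beta^2$. Treating $\beta\le1/2$ and $\beta>1/2$ separately gives

$$
1-\lambda_1\le4\beta^2. \tag{8}
$$

For $R\in I=[1/2,1+\beta]$, put $t_R=|\mu|\sqrt R$. Then $t_R^2\le1-\beta^2\le1$.

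**Step 1: Fourier representation.** Let $\mathcal G=\{x\neq0:\|\theta\|_4\le2l^{-1/4}\}$, and fix $x\in\mathcal G$. Define the probability vector

$$
p_{k,m}=\frac{6\theta_k^2}{\pi^2m^2},\qquad k\in[l],\ m\ge1 .
$$

It satisfies $|p|^2=\frac25\|\theta\|_4^4\le9/l$, so $|p|\le1/(100n)$. Let

$$
F_p(u)=\prod_\iota(1-p_\iota u)=\sum_ke_k(p)(-u)^k .
$$

Put $u=s^2|\mu|^2|x|^2/6$. By Euler's product for $\operatorname{sinc}y=\sin y/y$, the characteristic function of $Z_{\mu j}$ at $s$ is $F_{p\otimes\lambda}(u)$. With $(t_R,0,\dots,0)$ in place of $\mu$ and the same $u$, it is $F_p(Ru)$.

For bounded symmetric $Z$, the formula $|z|=\frac2\pi\int_0^\infty(1-\cos sz)s^{-2}ds$ gives

$$
\mathbb E\sigma(z+Z)-\sigma(z)=\frac1\pi\int_0^\infty\cos(sz)\,\frac{1-\mathbb E\cos sZ}{s^2}\,ds .
$$

Sum over the neurons and change variables from $s$ to $u$. We obtain a single function $H_x$, with $|H_x|\le\|\mathbf v^*\|_1$, such that

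$$
m_\mu(x)=\int_0^\infty H_x(u)\frac{1-F_{p\otimes\lambda}(u)}{u^{3/2}}\,du,\qquad m_{(t_R)}(x)=\int_0^\infty H_x(u)\frac{1-F_p(Ru)}{u^{3/2}}\,du .
$$

**Step 2: Truncation.** Let $u_0=n/20$. We have

$$
F_{p\otimes\lambda}(u)=\prod_{k,i}\operatorname{sinc}\sqrt{6u\theta_k^2\lambda_i},\qquad|\operatorname{sinc}y|\le e^{-\min(y^2,1)/6},\qquad6\cdot\tfrac n{40}\theta_k^2\le1 .
$$

The same product formula holds for $F_p$. So for $u\ge u_0$ and $R\in I$, both $|F_{p\otimes\lambda}(u)|$ and $|F_p(Ru)|$ are at most $e^{-n/40}$.

For $u\le u_0$, truncating either series after degree $n$ costs at most

$$
\sum_{k>n}\frac{(2u)^k}{k!}\le Cu\,(e/10)^n .
$$

For $x\in\mathcal G$ and $1\le k\le n$, define

$$
c_0(x)=\int_{u_0}^\infty H_x(u)u^{-3/2}du,\qquad c_k(x)=-e_k(p)\int_0^{u_0}H_x(u)(-u)^ku^{-3/2}du .
$$

Let $G_x$ be the function from Lemma A.3. On $\mathcal G$, set

$$
P(R)=\sum_{k=0}^nc_kR^k,\qquad\tilde P=\sum_{k=0}^nc_ke^{G_x(k)} .
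$$

Extend $c_k$, $P$ and $\tilde P$ by zero off $\mathcal G$.

On $\mathcal G$, the two estimates above bound $|m_{(t_R)}-P(R)|$ and $|m_\mu-\tilde P|$ by $C\|\mathbf v^*\|_1e^{-cn}$. Off $\mathcal G$, both are at most $\|\mathbf v^*\|_1$. By (2) and admissibility,

$$
\|m_\mu-\tilde P\|+\sup_{R\in I}\|m_{(t_R)}-P(R)\|\le C\|\mathbf v^*\|_1e^{-c\sqrt l}. \tag{9}
$$

**Step 3: Comparison.** Take $D$ and $\Omega'\subset\Omega$ from Lemma A.4. By Lemma A.3 and (8), on $\Omega'$,

$$
|G_x(s)|\le\frac{36\beta^2\cdot110D^2}{10^4n^2}\le0.4\,\frac{\beta^2D^2}{n^2}\le0.4 .
$$

Hence $|e^{G_x(s)}-1|\le\beta^2D^2/n^2$, uniformly in $x\in\mathcal G$. Cauchy's formula gives, for each such $x$,

$$
\tilde P-P(1)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega'}\big(e^{G_x(s)}-1\big)\sum_k\frac{c_k(x)}{s-k}\,ds .
$$

The contour does not depend on $x$ and has length at most $20\pi D$. Bound the first factor pointwise, take norms, and apply Lemma A.4. Since $D\le n/\sqrt\beta$,

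$$
\|\tilde P-P(1)\|\le\frac{10\beta^2D^3}{n^3}\sup_{R\in I}\|P(R)\|\le10\sup_{R\in I}\|P(R)\| .
$$

Together with (9), this proves the lemma. ∎

### A.3 Proofs of Lemma 3.3 and Theorems 3.5 and 3.7

*Proof of Lemma 3.3.* Fix $t$, and apply Lemma A.1 to the single vector $(t,0,\dots,0)$ with $\delta=1/4$. Its event meets the event in the hypothesis. Hence $\|m_{(t)}\|\le r+C\Sigma\le Cr$, by Lemma A.2.

Also $\|\mathbf v^*\|_1\le\sqrt h\,\Sigma\le C\sqrt h\,r$. So Lemma A.5 gives $\|m_\mu\|\le Cr(1+\sqrt he^{-c\sqrt l})$ for all $\mu\in\Delta$. Adding the bound of Lemma A.1 finishes the proof. ∎

*Proof of Theorems 3.5 and 3.7.* By Assumption 3.2, $\Psi$ is an increasing bijection of $[0,\infty)$. Concavity gives $\Psi(\Theta s)\le\Theta^2\Psi(s)$ for $\Theta\ge1$. Convexity then gives $\Psi(s+s')\le2\Psi(s)+2\Psi(s')$.

Let $s_0=\Psi^{-1}(\epsilon)$, and use the Luxemburg norm

$$
\|g\|=\inf\{a>0:\ \mathbb E_x\Psi(s_0|g|/a)\le\epsilon\}.
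$$

It is monotone. Jensen's inequality, applied to $\Psi$ and to $\Psi(\sqrt\cdot)$, shows that it lies between the $L^1$ and $L^2$ norms. So it is admissible.

Anchor connectivity at $t=0$ gives $\mathcal L_i(\mathbf w^*)<\epsilon$ for every $i$. If also $\mathcal L_1(\mathbf w)<\epsilon$, convexity gives $\mathbb E_x\Psi(|f_{\mathbf w}-f_{\mathbf w^*}|/2)\le\epsilon$. Hence Lemma 3.3 applies with $r=2s_0$.

Conversely, suppose $\|f_{\mathbf w}-f_{\mathbf w^*}\|\le\Theta s_0$ with $\Theta\ge1$. Then $\mathbb E_x\Psi(|f_{\mathbf w}-f_{\mathbf w^*}|)\le\Theta^2\epsilon$, and so

$$
\mathcal L_i(\mathbf w)\le2\kappa(\Theta^2+1)\epsilon\qquad\text{for every }i .
$$

It remains to choose $\mathcal V$ in Lemma 3.3.

- For the segment, take the two unit vectors, so $J=2$ and $\omega=1$.
- For $\bar{\mathbf w}$, take $(1/K,\dots,1/K)$, so $J=1$ and $\omega=K^{-1/2}$.
- For the convex hull, take $0$ and all unit vectors, so $J=K+1$ and $\omega=1$.

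The bounds on the barriers follow because $\mathcal L\ge0$. ∎

## B Proof of the Limits

### B.1 Proof of Theorem 4.1

We first find an activation function whose mean response is much larger at the midpoint than anywhere on the anchor path. We then realize it with ReLU neurons.

Let $c_1\le1/4$ be a small absolute constant, and let $\Lambda\ge2$ be large depending on $M$. Asymptotic notation refers to $l\to\infty$ with $\Lambda$ and $\delta$ fixed. The constants $c,C$ do not depend on $\Lambda$. Set

$$
\tau=c_1l^{1/4},\qquad\zeta=\tau+\mathrm i\sqrt{\tau^2+6\Lambda},\qquad s=\Lambda l/\tau^2 .
$$

Then $\operatorname{Re}\zeta^2=-6\Lambda$, and $|\zeta|^2\le3\tau^2$ for large $l$. Let $Z_\mu=(A_\mu\theta)_1$.

**Step 1: An ideal activation.** Define

$$
\Phi_\mu(\theta)=\mathbb E\cosh\big(\zeta(s\theta_1+Z_\mu)\big)-\cosh(\zeta s\theta_1),\qquad\Pi(t)=\prod_{k=1}^l\frac{\sinh(t\zeta\theta_k)}{t\zeta\theta_k}.
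$$

By symmetry and independence of the weights,

$$
\Phi_{(t,0)}=\cosh(\zeta s\theta_1)\big(\Pi(t)-1\big),\qquad\Phi_{(1/2,1/2)}=\cosh(\zeta s\theta_1)\big(\Pi(1/2)^2-1\big).
$$

Let $W=\mathbb E_\theta|\cosh(\zeta s\theta_1)|$. Then $W\ge\tau s\,\mathbb E|\theta_1|\to\infty$. Let $\mathbb Q$ be the law on the sphere with density $|\cosh(\zeta s\theta_1)|/W$.

Write $\theta_1=\Lambda y/\tau$ and $N_0=\Lambda^2l/\tau^2\ge\sqrt l$. Under $\mathbb Q$, the density of $y$ is proportional to

$$
|\cosh(\zeta s\theta_1)|\,(1-\theta_1^2)^{(l-3)/2}.
$$

This expression is at most $\exp\big(N_0|y|-(1-3/l)N_0y^2/2\big)$ everywhere. It is at least $\exp(N_0/2-O(1))$ when $|y-1|\le N_0^{-1/2}$, because $l\theta_1^4=O(1)$ there. Hence, for large $l$,

$$
\mathbb Q\big(|y|\notin[0.9,1.1]\big)\le e^{-N_0/300}.
$$

The direction of $(\theta_2,\dots,\theta_l)$ remains uniform under $\mathbb Q$. By (2), the event

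$$
\mathcal E=\Big\{0.9\le|y|\le1.1,\ \ \sum_{k\ge2}\theta_k^4\le\frac{16}{l-1}\Big\}
$$

satisfies $\mathbb Q(\mathcal E^c)\le Ce^{-c_2\sqrt l}$, where $c_2$ does not depend on $c_1$ or $\Lambda$. Everywhere, $|\Pi(t)|\le e^{|\zeta|^2/6}\le e^{c_1^2\sqrt l/2}$. Choose $c_1^2\le c_2$. Then $\mathcal E^c$ contributes $o(1)$ to $\mathbb E_{\mathbb Q}|\Pi(t)|$.

On $\mathcal E$ we have $|\zeta\theta_k|\le1$ for $k\ge2$, and $\sum_{k\ge2}|\zeta\theta_k|^4\le C$. For $|z|\le1$,

$$
\big|\log(\sinh z/z)-z^2/6\big|\le C|z|^4 .
$$

So the factors of $\Pi(t)$ with $k\ge2$ have a product of modulus between $ce^{-\Lambda t^2}$ and $Ce^{-\Lambda t^2}$. The first factor has modulus at most $e^{1.1\Lambda t}$. At $t=1/2$, its modulus is at least $\sinh(0.45\Lambda)/\Lambda$.

Since $1.1t-t^2\le0.31$, we conclude that

$$
\sup_t\mathbb E_\theta|\Phi_{(t,0)}|\le CWe^{0.31\Lambda},\qquad\mathbb E_\theta|\Phi_{(1/2,1/2)}|\ge W\big(c\Lambda^{-2}e^{0.4\Lambda}-1\big). \tag{10}
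$$

**Step 2: A mixture of ReLUs.** Let $\nu=1+s^2/l=1+\Lambda^2/c_1^4$. With $\theta$ uniform, $Y=s\theta_1+Z_\mu$ satisfies $\mathbb Ee^{aY}\le e^{\nu a^2/2}$ for all real $a$ and all $\mu\in\Delta$. Set

$$
N=\lceil10^4\nu\tau^2\rceil,\qquad R^2=32\nu N .
$$

Then $|\zeta|R\le N/10$, $\ \nu|\zeta|^2\le N/10$, and $\mathbb P(|Y|>R/2)\le2e^{-4N}$.

Since $\cosh\sqrt{\cdot}$ is entire, the function

$$
\Xi(u)=\frac{\zeta^2}{1-u}\cosh\Big(\zeta R\sqrt{-\log(1-u)}\Big)
$$

is holomorphic in the unit disc. On $|u|\le1/2$ it is bounded by $B_0=2|\zeta|^2e^{N/10}$. Its $k$-th Taylor coefficient therefore has modulus at most $B_02^k$.

Let $\Xi_N$ be its Taylor polynomial of degree $N-1$. For real $z$, put

$$
u=1-e^{-z^2/R^2},\qquad\psi(z)=(1-u)\,\Xi_N(u).
$$

We have $(1-u)\Xi(u)=\zeta^2\cosh\zeta z$, and $u\le1/4$ when $|z|\le R/2$. Hence

$$
|\psi(z)-\zeta^2\cosh\zeta z|\le\begin{cases}2B_02^{-N},&|z|\le R/2,\\B_02^N+|\zeta|^2e^{|\zeta z|},&z\in\mathbb R.\end{cases} \tag{11}
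$$

The function $\psi$ is a linear combination of $e^{-jz^2/R^2}$, $1\le j\le N$, whose coefficients have total modulus at most $B_04^N$. Let $R_j=R/\sqrt{2j}$, and let $g$ be a standard Gaussian. Then $\psi=\phi''$ for a function

$$
\phi(z)=\sum_{j=1}^N\gamma_j\,\mathbb E\sigma(z+R_jg),\qquad\sum_j|\gamma_j|\le CRB_04^N=e^{O(\sqrt l)}.
$$

Let $E(z)$ be $\phi(z)-\cosh\zeta z$ minus its tangent line at $0$. Integrating (11) twice and using Hölder's inequality gives

$$
\mathbb E|E(Y)|\le2\nu B_02^{-N}+C\nu e^{-2N}\big(B_02^N+|\zeta|^2e^{2\nu|\zeta|^2}\big)=o(1).
$$

Define $\tilde\Phi_\mu(\theta)=\mathbb E\phi(s\theta_1+Z_\mu)-\phi(s\theta_1)$. Affine terms cancel in this difference, so $\mathbb E_\theta|\tilde\Phi_\mu-\Phi_\mu|=o(1)$ uniformly in $\mu$.

Now replace all $\gamma_j$ by their real parts, or all by their imaginary parts, whichever gives the larger $L^1$ norm at the midpoint. Then $\tilde\Phi$ is real and satisfies (10) with different absolute constants. Put $T=\sum_j|\gamma_j|=e^{O(\sqrt l)}$.

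**Step 3: A finite anchor.** Let $h\ge lT^2$. Draw $h$ independent neurons as follows.

1. Pick $j$ with probability $|\gamma_j|/T$.
2. Draw the row of $\mathbf U^*$ from the Gaussian law with mean $(s,0,\dots,0)$ and covariance $R_j^2I$.
3. Set the output weight to $\bar v\operatorname{sign}\gamma_j$, where $\bar v>0$ is chosen below.

Then $\frac T{h\bar v}m_\mu(x)$ does not depend on $\bar v$. It is an average of $h$ independent terms bounded by $T$, with mean $|x|\tilde\Phi_\mu(\theta)$. At the midpoint, its expected $L^1$ error is therefore at most $T/\sqrt h$.

Along $\mu=(t,0)$, each term is $T$-Lipschitz in $t$ and vanishes at $t=0$. Apply the same variance bound to the derivative in $t$ and integrate. The expected supremum over $t$ of the $L^1$ error is then also at most $T/\sqrt h$. Fix a draw for which both errors are at most $2T/\sqrt h=o(1)$.

Choose $\bar v$ so large that $\Sigma\le2\bar v\sqrt h$. Recall that $\mathcal L(\mathbf w)=\|f_{\mathbf w}-f_{\mathbf w^*}\|_{L^1}$. By Lemma A.1, with probability at least $1-\delta$,

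$$
\frac T{h\bar v}\sup_{\mu\in\Delta}\big|\mathcal L(\mathbf w_\mu)-\|m_\mu\|_{L^1}\big|\le CT\sqrt{\frac{\log(6/\delta)}h}=o(1).
$$

We have $m_{(0,t)}=m_{(t,0)}$ and $1/2\le\mathbb E|x|\le1$. So on this event, both anchor paths have loss below

$$
\epsilon=C\,\frac{h\bar v}T\,We^{0.31\Lambda},
$$

and the midpoint has loss at least $\frac{h\bar v}TW(c\Lambda^{-2}e^{0.4\Lambda}-C)$. For $\Lambda$ large in terms of $M$, the latter exceeds $(M+1)\epsilon$. Finally, $lT^2\le e^{C_M\sqrt l}$. ∎

### B.2 Proof of Proposition 4.2

**(a)** Suppose $\sum_i\mu_i=1$. As in [12], convexity and the Lipschitz property give

$$
\mathcal L(\mathbf w_\mu)-\sum_i\mu_i\mathcal L(\mathbf w_i)\le\Big\|f_{\mathbf w_\mu}-\sum_i\mu_if_{\mathbf w_i}\Big\|_{L^2}.
$$

In the decomposition of Appendix A, both $f_{\mathbf w^*}$ and the linear term $N_1$ cancel from the right side.

The rows of $A_\mu$ have length at most $\sqrt l$. Hence $\|m_\mu+N_3\|_{L^2}\le|\mathbf v^*|\sqrt h$ for every $\mu$ and every realization.

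By (4) and Minkowski's inequality, the $L^2$ norm of $N_2$ has $\|\cdot\|_{(q)}\le C\sqrt{qh}$. This holds for each fixed $\mu$ and for the supremum over a segment. By the triangle inequality, it also holds for the average over the $K$ vertices. Take $q=2+\log(1/\delta)$, apply Markov's inequality, and undo the scaling.

**(b)** Let $m=h-1$. Give $m$ neurons the input weight $0$ and the output weight $100$. Give the last neuron the input weight $24m$ and the output weight $0$.

Consider an anchor path, with input-weight perturbations $A_j$. For $x\le0$, the last neuron is inactive and the output is nonnegative. For $x>0$, the output is at least

$$
tx\Big(99\sum_{j\le m}\sigma(A_j)-24m-1\Big).
$$

Since $\mathbb E\sigma(A_j)=1/4$, this is nonnegative for all $t$ with probability tending to 1. The loss then vanishes on the whole path.

At the midpoint, each perturbation is triangular on $[-1,1]$, so its positive part has mean $1/6$. The last output weight is at most $-3/4$ with probability $1/32$. Thus, with probability at least $1/32-o(1)$, the output for all $x>0$ is at most

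$$
x\big(101m/6-18m+o(m)\big)\le-mx .
$$

The loss at the midpoint is then at least $m/4$, while both endpoints have zero loss. Since $|\mathbf v^*|=100\sqrt m$, this is the claimed bound. ∎
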